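# Monopoly, Ironing, and Costly Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monopolist posts a menu of qualities and prices. The buyer then learns about his taste flexibly, at a cost that is linear in the distribution of his posterior mean. We solve this model of Mensch, Ravid, and Thereze for every bounded prior and every cost level when production costs are quadratic and learning costs are proportional to variance reduction. Apart from at most two thresholds at the bottom of the distribution, the signal and the menu both come from ironing the virtual value minus a multiple of the type. If the normalized learning cost $\gamma$ is below one, the multiple is $\gamma$ and every served buyer learns his type. If $\gamma>1$, the multiple is $\gamma+\sqrt{\gamma(\gamma-1)}$ and the buyer pools the ironed intervals. In an example, both parties strictly prefer costly learning to free information. For general smooth costs, we give curvature conditions for each regime and for a finite menu. Under tail and no-tie conditions, the quadratic solution is also their limit as taste uncertainty vanishes.

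## 1. Introduction

A firm that sells several tiers of a product often faces customers who do not yet know which tier suits them. They can find out, but how hard they try depends on what is offered. Which tiers should the firm sell, and what will its customers know when they choose?

For informed customers, Mussa and Rosen (1978) and Myerson (1981) provide a recipe: compute virtual values, iron them, and equate the result to marginal cost. Mensch, Ravid, and Thereze (henceforth MRT) pose the problem for a buyer who learns after seeing the menu. They prove that quality is distorted downward. They also describe the optimum when learning is very expensive, and when it is very cheap and the prior is finite and regular. They do not identify it at intermediate costs, or at low costs with a continuous prior. Their characterization consists of one program for the allocation and another for the signal, each taking the other's solution as given. This paper solves the joint problem under quadratic costs and extends parts of the solution to general costs.

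**The Model.** We use MRT's model. A buyer with taste $\theta$ gets $\theta q-t$ from quality $q$ at price $t$. After seeing the menu, he chooses any signal about $\theta$ and pays the expected increase in a convex function of his posterior mean. Our leading case is the specification of MRT's first numerical example: quality costs $q^2/2$ to produce, and a signal costs $\gamma/2$ times the variance of the posterior mean. The prior is bounded but otherwise arbitrary. It may have atoms, gaps, and non-monotone virtual values.

**Results.** We first express the seller's joint choice, for general costs, as a single program in which information rents are evaluated under the *prior* (Theorem 1).

Our main result solves this program under quadratic costs (Theorem 2). Let $\varphi$ be the prior's virtual value. The seller irons $\varphi-\rho\theta$, where

$$
\rho=\gamma\quad\text{if }\gamma\le1,\qquad\qquad \rho=\gamma+\sqrt{\gamma(\gamma-1)}\quad\text{if }\gamma>1 .
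$$

When $\gamma<1$, every served buyer learns his type, and quality rises at rate $\gamma$ along each ironed interval. When $\gamma>1$, the buyer learns only that his type lies in such an interval, and he receives one product whose quality is the interval's average virtual value. The buyer's option to walk away changes this description only at the bottom, through one threshold in the first regime and two in the second. The thresholds disappear when the market is *covered*, meaning that virtual values are high enough relative to $\gamma$.

The solution yields comparative statics at intermediate costs (Theorem 3). For every prior, profit is nonincreasing up to $\gamma=1$. Beyond that point, in covered markets, profit is convex and the signal and product line become coarser as $\gamma$ rises. An explicit critical cost marks the onset of distortion at the top. We also give an example in which both the seller and the buyer are strictly better off at an intermediate cost than under free information.

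For general smooth costs, the sign of a curvature index separates the two regimes whenever that sign is constant. With a smooth prior and a positive index, the menu is finite if virtual values rise more slowly than a local version of $\rho$ (Theorem 4). Finally, under tail and no-tie conditions, the quadratic solution is the limit of the general one as uncertainty vanishes (Proposition 2).

**Related Literature.** The model, the use of persuasion duality to describe the buyer's incentives, and the decomposition of quality into a marginal price and a marginal learning cost are due to MRT. Mensch (2022) studies flexible learning about an indivisible good. Crémer and Khalil (1992) and Szalay (2009) study contracting with more restricted learning technologies.

Our tools include revenue curves (Bulow and Roberts, 1989), ironing (Myerson, 1981; Toikka, 2011), and the duality of Dworczak and Martini (2019). We work with quantile functions, as do Kleiner, Moldovanu, and Strack (2021) and Bergemann, Heumann, and Morris (2026). Rayo (2013) and Onuchic and Ray (2023) use ironing to find optimal monotone categories for a designer who controls information directly. Here the buyer controls it, and a partition is a conclusion rather than a restriction.

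Bergemann, Heumann, and Morris (2022) obtain finite menus when the seller designs the buyer's information. Our proof of Theorem 4(iii) borrows their idea of merging nearby products. In our setting the gain and the loss from merging are of the same order, which produces a critical slope.

## 2. Model

The buyer's (his) type has distribution $F_0$ with mean $\theta_0$. The smallest interval containing its support is $\Theta=[\underline\theta,\bar\theta]$, where $0\le\underline\theta<\bar\theta$. The seller (she) offers a compact menu of pairs $(q,t)\in\mathbb R_+\times\mathbb R$ that includes $(0,0)$. From a sale she earns $t-\kappa(q)$, where $\kappa$ is increasing and twice continuously differentiable, $\kappa(0)=0$, and $\inf\kappa''>0$.

Having seen the menu, the buyer chooses the distribution $F$ of his posterior mean, which can be any mean-preserving contraction of $F_0$. He pays $\int c\,dF-c(\theta_0)$, where $c$ is three times continuously differentiable and $c''>0$. He then observes his posterior mean and picks an item. An **outcome** is a joint distribution of posterior mean, quality, and price that results from optimal buyer behavior. It is **optimal** if it maximizes expected profit over all menus and outcomes. We write $\Pi$ for the maximum.

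MRT also assume $\kappa'(0)<\underline\theta$ and cap quality at or above the efficient level for $\bar\theta$. We need neither assumption. Under the first, their downward-distortion theorem shows that the cap makes no difference.

Costs are **quadratic** if $\kappa(q)=q^2/2$ and $c(x)=\gamma x^2/2$ with $\gamma>0$. A signal then costs $\gamma/2$ times the variance of the posterior mean. Rescaling turns the production cost $\alpha q^2/2$ into this case, with $\alpha\gamma$ in place of $\gamma$.

Let $\theta(u)$, $u\in[0,1]$, be the right-continuous quantile function of $F_0$, with $\theta(1)=\bar\theta$. Define

$$
R(u)=(1-u)\theta(u),\qquad \mu(u)=\frac1u\int_0^u\theta,\qquad M(u)=\frac1{1-u}\int_u^1\theta ,
$$

with $\mu(0)=\underline\theta$. The revenue curve $R$ is right-continuous and upper semicontinuous. For $p$ of bounded variation, let

$$
\Phi(p)=R(0)\,p(0+)+\int_{(0,1)}R\,dp .
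$$

The prior is **smooth** if it has a positive continuous density $f_0$ on $[\underline\theta,\bar\theta)$ and $\varphi(x)=x-(1-F_0(x))/f_0(x)$ extends to a $C^1$ function on $\Theta$. In that case $\Phi(p)=\int\varphi(\theta(u))p(u)\,du$. Integrals without limits run over $u\in(0,1)$, and we identify functions that agree almost everywhere.

## 3. The Seller's Problem in Quantiles

This section reduces the seller's problem to one program. Buyers with higher posterior means choose higher qualities, so an outcome has nondecreasing quantile functions $m(u)$ for the posterior mean and $q(u)$ for quality. Following MRT, call $p=q-c'(m)$ the **marginal price**. Let $I(u)=\int_0^u(m-\theta)$, which is positive where the signal mixes types from both sides of quantile $u$.

**Definition 1.** A pair $(p,m)$ of bounded nondecreasing functions on $(0,1)$, with $m$ taking values in $\Theta$, is **admissible** if

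$$
I\ge0,\qquad I(1)=0,\qquad \int I\,dp=0,\qquad p+c'(m)\ge0 .
$$

The first two conditions say that $m$ describes a signal. The third says that $p$ rises only where the signal separates types. Define

$$
h(p,m)=mc'(m)-c(m)-\kappa\big(p+c'(m)\big),\qquad B(p_0)=\max_{z\in\Theta}\{-c(z)-p_0(z-\underline\theta)\},
$$

$$
J(p,m)=\Phi(p)+\int h(p,m)-B\big(p(0+)\big). \tag{1}
$$

**Theorem 1.** *Every outcome gives an admissible pair and earns at most $J(p,m)$. Every admissible pair arises from an outcome that earns exactly $J(p,m)$. The maximum of $J$ is attained.*

Although the buyer's information is endogenous, the only virtual values in (1) are those of the prior. The reason is that his net payoff can be computed as the expectation of a shadow price under $F_0$. The term $B$ is the lowest level of that shadow price that keeps him from learning in order to walk away. It is nonincreasing, and it equals $-c(\underline\theta)$ once $p(0+)\ge-c'(\underline\theta)$.

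Theorem 1 turns the general problem into a longest-path problem. Let $W(a,b,p)$ be $p\,[R(a)-R(b)]$ plus the maximum of $\int_a^bh(p,m)$ over contractions $m$ of $\theta|_{(a,b)}$ with $p+c'(m)\ge0$. Set it to $-\infty$ if there are none. Each such maximization is a standard persuasion problem.

**Corollary 1.** *$\Pi$ is the supremum of $\sum_{i=1}^nW(u_{i-1},u_i,p_i)-B(p_1)$ over all $n$, all $0=u_0<\dots<u_n=1$, and all $p_1<\dots<p_n$. Restricting the $p_i$ to a grid of mesh $\delta$ costs $O(\delta)$.*

## 4. The Optimal Product Line

This section assumes quadratic costs. For $\rho\ge0$, let

$$
R_\rho(u)=R(u)-\rho\int_u^1\theta,\qquad \Phi_\rho(p)=\Phi(p)-\rho\int\theta p .
$$

Let $y_{\rho,b}$ be minus the slope of the least concave majorant of $R_\rho$ on $[b,1]$. For a smooth prior, it is the ironed version of $\varphi-\rho\theta$ on the quantiles above $b$. An **ironing interval** is a maximal open interval on which $y_{\rho,b}$ is constant. A **contact point** is one at which the majorant equals $R_\rho$. The buyer **pools** an interval of quantiles if $m$ equals the average of $\theta$ on it. For $\gamma>1$, put

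$$
s=\sqrt{\gamma(\gamma-1)},\qquad r=\gamma+s .
$$

**Theorem 2.** *Suppose costs are quadratic, and let $F_0$ be any prior.*

*(i) If $\gamma<1$, every optimal outcome has a threshold $a\in[0,1]$ such that*

$$
(m,q)=\begin{cases}\big(\mu(a),\,0\big)&\text{on }(0,a),\\[2pt] \big(\theta,\ \gamma\theta+\max\{y_{\gamma,a},-\gamma\mu(a)\}\big)&\text{on }(a,1).\end{cases}
$$

*If $\gamma=1$, some optimal outcome has this form.*

*(ii) If $\gamma>1$, some optimal outcome has thresholds $0\le a\le b\le1$ with the following properties. The buyer pools $(0,a)$, $(a,b)$, and each ironing interval of $y_{r,b}$, and learns his type elsewhere. Quality is*

$$
q=\begin{cases}\max\Big\{0,\ \dfrac{\underline\theta-R(a)}{a},\ \dfrac{\mu(a)-R(a)}{a+1/\gamma}\Big\}&\text{on }(0,a),\\[10pt] \dfrac{R(a)-R(b)}{b-a}&\text{on }(a,b),\\[8pt] y_{r,b}+rm&\text{on }(b,1).\end{cases}
$$

*Every optimal outcome has this form, except that ironing intervals may be subdivided at contact points.*

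By Theorem 1, the thresholds are found by maximizing $J$ over those listed outcomes that are admissible. A joint choice of menu and signal thus reduces to a choice of at most two numbers. In part (ii), quality above $a$ is the average virtual value of the types who buy it.

To see where the two regimes come from, note that admissible pairs satisfy $\int pm=\int p\theta$. Hence

$$
J=\Phi_\gamma(p)-\tfrac12\int p^2-\tfrac12\gamma(\gamma-1)\int m^2-B\big(p(0+)\big). \tag{2}
$$

For $\gamma<1$ the seller wants as much learning as she can induce. For $\gamma>1$ she dislikes learning, but she cannot raise $p$ without it.

Consider two adjacent groups whose posterior means differ by $\Delta\theta$ and whose average virtual values differ by $\Delta\varphi\ge\gamma\Delta\theta$. By (2), the gain from merging them is proportional to $s^2(\Delta\theta)^2-(\Delta\varphi-\gamma\Delta\theta)^2$. It is positive exactly when $\Delta\varphi<r\Delta\theta$.

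This local comparison is globally correct because $\int pm=\int p\theta$ can be used a second time, to complete a square:

$$
J=\Phi_r(p)-\tfrac12\int(p-sm)^2-B\big(p(0+)\big). \tag{3}
$$

Set $B$ aside and write $y=y_{r,0}$. Then

$$
\Phi_r(p)-\tfrac12\int(p-sm)^2\ \le\ \int\Big[yp-\tfrac12(p-sm)^2\Big]\ \le\ \int\Big[\tfrac12y^2+sym\Big]\ \le\ \int\Big[\tfrac12y^2+sy\theta\Big]. \tag{4}
$$

The first inequality holds because $p$ is monotone, the second holds pointwise, and the third holds because $m$ is a contraction of $\theta$. All three bind when the buyer pools the ironing intervals and $p=y+sm$. Most of the proof of Theorem 2 shows that $B$ and the constraint $q\ge0$ disturb this argument only on the two lowest intervals.

They do not disturb it at all when virtual values are high. Let

$$
\underline\varphi=\inf_{u\in(0,1]}\frac{\underline\theta-R(u)}u,\qquad \Gamma=\frac{\underline\varphi}{\theta_0-\underline\theta},
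$$

so that $\underline\varphi$ is the lowest ironed virtual value. The market is **covered** if $\gamma\le\Gamma$. If $\underline\varphi$ is finite, a large enough upward shift of all types makes the market covered.

**Corollary 2.** *In a covered market with quadratic costs, the following outcome is optimal:*

$$
\begin{aligned}
\gamma\le1:&\quad m=\theta,\qquad q=y_{\gamma,0}+\gamma\theta;\\
\gamma>1:&\quad m\text{ pools the ironing intervals of }y_{r,0}\text{ and equals }\theta\text{ elsewhere},\qquad q=y_{r,0}+rm .
\end{aligned}\tag{5}
$$

The same argument gives a test for a one-product menu in any market.

**Corollary 3.** *Suppose costs are quadratic and $\gamma>1$. Let $z=\max\{\underline\theta,\gamma\theta_0/(1+\gamma)\}$. If*

$$
\theta(u)-z\le r\,[M(u)-\theta_0]\quad\text{for all }u\in(0,1),
$$

*then it is optimal to sell the single quality $z$ to a buyer who learns nothing. In a covered market, the condition is also necessary for a single product to be optimal.*

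**Example. (Uniform types)** Let $F_0$ be uniform on $[0,1]$ and $\gamma\le1$. Then $y_{\gamma,a}(u)=(2-\gamma)u-1$ and $\mu(a)=a/2$. The derivative of profit in $a$ has the sign of $4-8a-(4-6\gamma+\gamma^2)a^2$ for $a<2/(4-\gamma)$, and is negative thereafter. So

$$
a=\frac{2}{2+\sqrt{(2-\gamma)(4-\gamma)}},\qquad q=\max\{2\theta-1,\ \gamma(\theta-a/2)\}\quad\text{for }\theta>a .
$$

High types receive their Mussa–Rosen quality. Below them, the seller offers a range of entry products that reward learning. As $\gamma\to0$, the probability of a sale tends to $2-\sqrt2$, compared with $1/2$ under free information.

By Corollary 3, one product is optimal once $r\ge(2+\gamma)/(1+\gamma)$, that is, from $\gamma\approx1.115$ onward. MRT's steep-slope condition requires $\gamma>2$. $\blacksquare$

## 5. Comparative Statics

This section varies the level of quadratic learning costs. Define

$$
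r_{\rm top}=\inf_{u:\,\theta(u)<\bar\theta}\ \frac{\bar\theta-\theta(u)}{\bar\theta-M(u)} .
$$

**Theorem 3.** *Suppose costs are quadratic.*

*(i) For every prior, $\Pi$ is nonincreasing in $\gamma$ on $(0,1]$.*

*If $\Gamma>1$, the following also hold for the outcome (5) and $\gamma\in(1,\Gamma]$.*

*(ii) As $\gamma$ rises, the buyer's partition becomes weakly coarser and the number of products weakly falls.*

*(iii) $\Pi$ is convex on $[1,\Gamma]$, and hence quasiconvex on $(0,\Gamma]$.*

*(iv) If $r<r_{\rm top}$, the highest posterior mean is $\bar\theta$ and its quality is efficient. If $r>r_{\rm top}$, the highest posterior mean is below $\bar\theta$ and its quality is strictly below the efficient level.*

Part (iv) locates the cost at which MRT's distortion at the top begins. Part (ii) invites a comparison with the first best. A planner's surplus is a constant plus $(1-\gamma)/2$ times the variance of the posterior mean, so she wants no learning once $\gamma>1$. The monopolist keeps inducing learning beyond that point, and the eventual collapse of her product line can benefit both parties.

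**Example. (Costly learning can Pareto dominate free information)** Let $1-F_0(x)=\sqrt{5-x}$ on $[4,5]$. Then $\varphi(x)=3x-10$ and $\Gamma=3$. Moreover, $r=3$ at $\gamma=9/5$. Corollary 2 gives:

| | Signal | Quality | Profit | Buyer's payoff |
|---|---|---|---|---|
| $\gamma<9/5$ | full | $3\theta-10$ | $42/5$ | $32/15-2\gamma/45$ |
| $9/5<\gamma\le3$ | none | $4$ | $8+2\gamma/9$ | $8/3-2\gamma/9$ |

For $\gamma\in(9/5,12/5)$, both parties are strictly better off than at any $\gamma<9/5$, including free information. A policy that makes learning cheap would lead the seller to restore her distorted product line, to the detriment of both. $\blacksquare$

## 6. General Costs

We return to arbitrary $c$ and $\kappa$. Let $q^e$ be the efficient quality for $\bar\theta$. The proof of Theorem 1 shows that optimal qualities never exceed $q^+=q^e+c'(\bar\theta)-c'(\underline\theta)$. On $D=\Theta\times[0,q^+]$, define

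$$
k(x,q)=c''(x)\big[\kappa''(q)c''(x)-1\big]-\big[x-\kappa'(q)\big]c'''(x),
$$

and, where $k>0$,

$$
r(x,q)=\kappa''(q)c''(x)+\sqrt{\kappa''(q)\,k(x,q)} .
$$

The index $k$ equals $-\partial^2h/\partial m^2$. With quadratic costs, $k=\gamma(\gamma-1)$ and $r(x,q)=r$.

**Theorem 4.** *(i) If $k<0$ on $D$, every optimal outcome pools and excludes an interval $(0,a)$, possibly empty, and reveals the type above it. On $(a,1)$, $p$ is the unique solution of the concave problem*

$$
\max\ \Phi\big(p\mathbf 1_{(a,1)}\big)-\int_a^1\kappa\big(p+c'(\theta)\big)\quad\text{over nondecreasing }p\ge-c'(\mu(a)). \tag{6}
$$

*(ii) If $k>0$ on $D$, every optimal signal pools some intervals of quantiles and reveals the type elsewhere.*

*(iii) If $k>0$ on $D$, the prior is smooth, and $\varphi'(x)<r(x,q)$ on $D$, then every optimal outcome has finitely many products.*

Problem (6) is a generalized ironing problem of the kind studied by Toikka (2011). The bound in (iii) is sharp: in a covered quadratic market with $\varphi'>r$ everywhere, Corollary 2 gives a continuum of products.

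The proofs of (ii) and (iii) use $k$ only at qualities up to the highest one sold. When $\kappa'(0)<\underline\theta$, MRT's downward-distortion theorem therefore lets one replace $q^+$ by $q^e$ in those parts.

MRT show that small learning costs strictly reduce profit when the prior is finite and regular. With a smooth regular prior and no exclusion, they leave profit unchanged.

**Proposition 1.** *Suppose the prior is smooth, $\varphi'>0$ on $\Theta$, and $\varphi(\underline\theta)\ge\kappa'(0)$. Replace $c$ by $\gamma c$. For all sufficiently small $\gamma>0$, the unique optimal outcome is full learning with the Mussa–Rosen qualities and profit. The buyer bears the whole cost of learning.*

Our last result shows that the quadratic solution describes any smooth costs when uncertainty is small. Fix $\theta_0>\kappa'(0)$ and a cost $c$ defined near $\theta_0$. Let $\kappa'(q^0)=\theta_0$, $\alpha=\kappa''(q^0)$, and $\gamma=\alpha c''(\theta_0)$. Let $X$ be bounded and nondegenerate with mean zero, and let $(m^*,q^*)$ be given by the formulas (5) for the distribution of $X$.

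**Proposition 2.** *Suppose $\underline\varphi$ is finite for $X$ and $\gamma\ne1$. If $\gamma>1$, suppose also that the quantile function of $X$ is constant on every ironing interval that contains a contact point. Let $(m_\sigma,q_\sigma)$ be optimal when the type is $\theta_0+\sigma X$. Then, in $L^2$ as $\sigma\downarrow0$,*

$$
\frac{m_\sigma-\theta_0}{\sigma}\to m^*,\qquad \frac{\alpha(q_\sigma-q^0)}{\sigma}\to q^* .
$$

## 7. Concluding Remarks

**Adverse selection.** In insurance markets, higher types cost more to serve. Suppose costs are quadratic and serving type $\theta$ costs an additional $\beta\theta q$. Then (2) holds with $\Phi_{\gamma+\beta}$ in place of $\Phi_\gamma$ and $\gamma(\gamma-1+2\beta)$ in place of $\gamma(\gamma-1)$. When this coefficient is positive, (4) applies with $s^2$ equal to it and $r=\gamma+\beta+s$. The pair attaining the bound is optimal whenever it has $p(0+)\ge-\gamma\underline\theta$.

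**Comparison with MRT's computations.** For the two-point prior in MRT's quadratic-cost figure, Theorem 2 gives a different signal from the one plotted. Where the plotted signal is partially informative, its low posterior mean is $0.7-0.9/(1+\gamma)$. This is the optimum when $p$ is restricted to be constant. At $\gamma=0.8$ it equals $0.2$ and earns about $0.0896$ with efficient quality at the top, while a low mean of $0.238$ earns about $0.0909$.

**What remains open.** We have no closed form for general costs. When $k$ changes sign, Corollary 1 gives the value but not the shape of the solution. The analysis also relies throughout on learning costs that are linear in the distribution of the posterior mean.

## A. Proofs Appendix

Write $p_0=p(0+)$ and $m_0=m(0+)$. A **cell** of $p$ is a maximal open interval on which $p$ is constant. A **cutoff** is a point of $[0,1]$ that lies in no cell. For an admissible pair, $I=0$ at every cutoff. Hence $m=\theta$ almost everywhere outside the cells, and on each cell $(e,e')$, $m$ is a contraction of $\theta$ with values in $[\theta(e),\theta(e'-)]$.

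We use two identities. Integration by parts gives $\int p(\theta-m)=\int I\,dp$. In addition,

$$
\int\theta p-\Phi(p)=H(p):=\int_\Theta p\big(F_0(x)-\big)\,[1-F_0(x)]\,dx . \tag{7}
$$

For $p=\mathbf 1_{(v,1)}$, both sides of (7) equal $\int_v^1[\theta(u)-\theta(v)]\,du$. The general case follows from linearity and Fubini's theorem.

### A.1. Proofs of Theorem 1 and Corollary 1

We use the following duality theorem (Dworczak and Martini, 2019; Dizdar and Kováč, 2020; see also MRT's appendix). *If $G$ is Lipschitz on $\Theta$ and $F$ maximizes $\int G\,dF$ among contractions of $F_0$, then there is a convex Lipschitz $P\ge G$ with $P=G$ on the support of $F$ and $\int P\,dF=\int P\,dF_0$.*

**From outcomes to pairs.** Let $V(x)$ be the maximum of $xq-t$ over the menu, and apply the duality theorem to $G=V-c$. For almost every $u$, the function $x\mapsto xq(u)-t(u)-c(x)$ lies below $P$, touches it at $m(u)$, and has slope $p(u)$ there. Since $P$ is convex, $p(u)$ is a subgradient of $P$ at $m(u)$. So $p$ is nondecreasing: use monotonicity of subgradients where $m$ differs, and monotonicity of $q$ where it does not. Next,

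$$
0=\int[P(\theta)-P(m)]\ge\int p(\theta-m)=\int I\,dp\ge0 .
$$

Thus the pair is admissible, and almost everywhere

$$
P(\theta)=P(m)+p(\theta-m). \tag{8}
$$

By (8), $p(u)$ is also a subgradient at $\theta(u)$. Since $u<F_0(x)$ implies $\theta(u)\le x$, we have $P'(x)\ge p(F_0(x)-)$ almost everywhere. Therefore $\int P\,dF_0\ge P(\underline\theta)+H(p)$.

Letting $u\downarrow0$ in (8) gives $P(m_0)=P(\underline\theta)+p_0(m_0-\underline\theta)$. For $z\in[\underline\theta,m_0]$, convexity and $V\ge0$ imply

$$
P(\underline\theta)+p_0(z-\underline\theta)\ge P(z)\ge-c(z).
$$

Because $p_0+c'(m_0)\ge0$, the maximum defining $B(p_0)$ is attained in this range. So $P(\underline\theta)\ge B(p_0)$.

Finally, $t=mq-c(m)-P(m)$. Profit therefore equals $\int\theta p+\int h-\int P\,dF_0$, which is at most $J$ by (7).

**From pairs to outcomes.** Given an admissible pair, define the convex function

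$$
P(x)=B(p_0)+\int_{\underline\theta}^xp\big(F_0(x')-\big)\,dx' .
$$

By construction $p(u)$ is a subgradient at $\theta(u)$. On a cell $(e,e')$, the common value of $p$ is thus a subgradient throughout $[\theta(e),\theta(e'-)]$. So $p(u)$ is a subgradient at $m(u)$ for almost every $u$. It follows that (8) holds and $\int P(m)=\int P\,dF_0$.

Offer $(0,0)$ and the closure of the set of items $q=p+c'(m)$, $t=mq-c(m)-P(m)$. For each such item and each $x$, convexity of $c$ gives

$$
xq-t-c(x)\le P(m)+p(x-m)\le P(x).
$$

Also $-c(x)\le B(p_0)+p_0(x-\underline\theta)\le P(x)$. No strategy therefore gives the buyer more than $\int P\,dF_0+c(\theta_0)$, and the proposed one attains this bound. Profit equals $J$ because $\int P\,dF_0=B(p_0)+H(p)$.

**Existence.** Let $K=q^e-c'(\underline\theta)$. Replacing $p$ by $\min\{p,K\}$ preserves admissibility and leaves $B$ unchanged. Put $g=(p-K)_+$. Since $R(u)\le\bar\theta(1-u)$, the term $\Phi$ falls by at most $\bar\theta\int g$. Production costs fall by strictly more unless $g=0$. We may thus assume $-c'(\bar\theta)\le p\le K$. Every maximizer satisfies these bounds, so it has $q\le q^+$.

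By Helly's theorem, a maximizing sequence has a subsequence that converges almost everywhere. The limit is admissible, because $\int I\,dp=\int p(\theta-m)$ passes to the limit. The terms $\int\theta p$ and $\int h$ converge. The functional $H$ is lower semicontinuous by Fatou's lemma. Also $\limsup p_n(0+)\le p(0+)$, and $B$ is continuous and nonincreasing. So the limit maximizes $J$. $\square$

**Proof of Corollary 1.** Admissible pairs in which $p$ has finitely many values correspond to the chains in the statement, and maximizing $J$ over $m$ cell by cell gives the stated sum. Now round an optimal $p$ up to the grid, keeping $m$. The pair stays admissible and $B$ does not rise. By (7), the other terms change by $O(\delta)$. $\square$

### A.2. Three lemmas

**Lemma 1 (Ironing).** *Let $\hat R$ be the least concave majorant of $R_\rho$ on $[b,1]$ and $y=y_{\rho,b}$. Then $y$ is nondecreasing and bounded above, $\int_b^1y=R_\rho(b)$, and every point outside the ironing intervals is a contact point. For bounded nondecreasing $p$,*

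$$
\Phi_\rho\big(p\mathbf 1_{(b,1)}\big)\le\int_b^1yp,
$$

*with equality if and only if $dp|_{(b,1)}$ is concentrated on the contact points.*

*Proof.* Since $R_\rho$ is upper semicontinuous, $\hat R$ is continuous, equals $R_\rho$ at $b$ and $1$, and is affine near every non-contact point. Moreover, $y(1-)=\sup_{u\in[b,1)}R_\rho(u)/(1-u)<\infty$. The left side of the inequality is $R_\rho(b)p(b+)+\int_{(b,1)}R_\rho\,dp$. The right side is the same expression with $\hat R$ in place of $R_\rho$. $\square$

**Lemma 2 (Merging).** *Take an admissible pair and disjoint intervals whose endpoints are cutoffs. Replacing $p$ and $m$ by their averages on each interval gives an admissible pair and does not lower $p_0$.*

*Proof.* Both functions stay nondecreasing, and $p_0$ and $m_0$ do not fall. On each interval, the convex function $u\mapsto\int_0^um$ is replaced by its chord. So $I$ weakly rises inside the intervals and is unchanged elsewhere. The new $p$ increases only at old cutoffs outside the intervals. $\square$

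**Lemma 3 (Signals).** *Let $(p,m)$ be optimal. Let $m^a$ equal $\mu(a)$ on $(0,a)$ and $\theta$ on $(a,1)$.*

*(a) If $k\le0$ on $D$, then $(p,m^a)$ is optimal for some $a$. Moreover, $p=-c'(\mu(a))$ on $(0,a)$, and $p$ is the unique solution of (6) on $(a,1)$. If $k<0$ on $D$, then $m=m^a$.*

*(b) If $k>0$ on $D$, then $m$ is constant on each cell of $p$.*

*Proof.* (a) Let $z$ be the smallest point of $\Theta$ with $p_0+c'(z)\ge0$, so that $z\le m_0\le\theta_0$. If $z=\underline\theta$, set $a=0$. Otherwise $p_0=-c'(z)$, and we let $a$ be the unique solution of $\mu(a)=z$.

For $u\in(0,a)$ we have $\int_0^um\ge uz>\int_0^u\theta$. Hence $I>0$ and $p=p_0$ on $(0,a)$, so $(p,m^a)$ is admissible. Moreover, $\int_0^um\ge\int_0^um^a$ for all $u$, with equality at cutoffs. Thus $m$ is a contraction of $m^a$ on each cell, and the two agree elsewhere.

For $p\in[p_0,K]$, the function $h(p,\cdot)$ is convex on $[z,\bar\theta]$, strictly so if $k<0$. Hence $J(p,m^a)\ge J(p,m)$, strictly if $k<0$ and $m\ne m^a$.

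Finally, every function feasible in (6), extended by $-c'(\mu(a))$ on $(0,a)$, forms an admissible pair with $m^a$ and gives the same value of $B$. So $p$ solves (6), whose objective is strictly concave.

(b) Average $m$ over the cells, using Lemma 2. Since $h(p,\cdot)$ is strictly concave, this raises $J$ unless $m$ is already constant on them. $\square$

### A.3. Proof of Theorem 2

**Part (i).** Here $k=\gamma(\gamma-1)\le0$, so Lemma 3(a) applies. Up to a constant, the objective in (6) is $\Phi_\gamma(p\mathbf 1_{(a,1)})-\frac12\int_a^1p^2$. By Lemma 1, it is at most $\int_a^1(y_{\gamma,a}\,p-p^2/2)$. Subject to $p\ge-\gamma\mu(a)$, the integrand is maximized pointwise by $\max\{y_{\gamma,a},-\gamma\mu(a)\}$. This function increases only at contact points, so it attains the bound.

**Part (ii).** Let $(p,m)$ be optimal and put $w=p-sm=q-rm$. By Lemma 3(b), $m$ is the average of $\theta$ on each cell, so $w$ is constant on cells. Let $U(\tau)$ be the Lebesgue measure of $\{p\le\tau\}$, and set $a=U(p_0)$. If $a=1$, set $b=1$ and go to Step 4.

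*Step 1: for every cutoff $v\ge a$,*

$$
R_r(v)\ge\int_v^1w,\quad\text{with equality if }v=U(\tau)\text{ for some }\tau\ge p_0. \tag{9}
$$

Let $f$ be Lipschitz with $f(p_0)=0$. For small $|\varepsilon|$, the pair $(p+\varepsilon f(p),m)$ is admissible and has the same $p_0$. Differentiating (3) gives

$$
\Phi_r(f(p))=\int wf(p). \tag{10}
$$

Now $f(p(u))=\int_{p_0}^\infty f'(\tau)\mathbf 1\{u>U(\tau)\}\,d\tau$ for almost every $u$, and $\Phi_r(\mathbf 1_{(v,1)})=R_r(v)$. Since $f'$ is arbitrary, $R_r(U(\tau))=\int_{U(\tau)}^1w$ for almost every $\tau>p_0$. By right-continuity, this holds for all $\tau\ge p_0$. Every other cutoff $v\ge a$ is an increasing limit of points $U(\tau)$, so upper semicontinuity of $R_r$ gives (9).

*Step 2: $w$ is nondecreasing on $(a,1)$.* Let $G(v)=\int_a^vw$, and let $\hat G$ be its greatest convex minorant on $[a,1]$. Suppose $\{G>\hat G\}$ is nonempty. The endpoints of its components are cutoffs. Indeed, $G$ is affine on each cell, and a convex minorant that touches $G$ inside a cell coincides with it on that cell.

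Average $p$ and $m$ over these components to obtain an admissible pair $(\tilde p,\tilde m)$. Then $\tilde w=\tilde p-s\tilde m$ is the average of $w$ on each component. The nonnegative function $\tilde p-p_0$ increases only at cutoffs $v\ge a$, so (9) gives $\Phi_r(\tilde p-p_0)\ge\int w(\tilde p-p_0)$. By (10), the same relation holds with equality for $p$. Since $B$ does not rise,

$$
J(\tilde p,\tilde m)-J(p,m)\ \ge\ \int w(\tilde p-p)+\tfrac12\int(w^2-\tilde w^2)\ =\ \int_{(a,1)}(G-\hat G)\,dp+\tfrac12\int(w-\tilde w)^2\ >\ 0 .
$$

This contradicts optimality.

*Step 3: ironing above $b$.* Let $b=U(p(a+))$ and $\omega=w(a+)$. Then $p$ is constant on $(a,b)$. Applying (9) with equality at $a$ and $b$ gives $\int_a^bq=R(a)-R(b)$, which is the stated quality. If $b=1$, go to Step 4.

We claim that $m(a+)\le\theta(b)$. If $b>a$, this holds because $m(a+)$ is the average of $\theta$ on $(a,b)$. If $b=a$, there are cutoffs $v\downarrow a$, and $m(a+)$ is at most the average of $\theta$ on $(a,v)$, which tends to $\theta(a)$.

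Let $y=y_{r,b}$. On $(b,1)$, let $m^*$ pool the ironing intervals and equal $\theta$ elsewhere, and put

$$
w^*=\max\{y,\omega\},\qquad p^*=w^*+sm^* .
$$

Below $b$, let $(p^*,m^*)=(p,m)$. On $(b,1)$, the claim gives $m^*\ge\theta(b)\ge m(a+)$ and $p^*\ge\omega+s\theta(b)\ge p(a+)$. Also, $p^*$ is constant on ironing intervals. So $(p^*,m^*)$ is admissible, and $p^*(0+)\ge p_0$.

By Step 2, $w\ge\omega$ on $(b,1)$. Since $I(b)=0$, we have $\int_b^1y(\theta-m)=\int_{(b,1)} I\,dy\ge0$. Together with Lemma 1, these facts give

$$
\begin{aligned}
\Phi_r\big(p\mathbf 1_{(b,1)}\big)-\tfrac12\int_b^1w^2
&\le\int_b^1\big(yw-\tfrac12w^2\big)+s\int_b^1ym\\
&\le\int_b^1\big(yw^*-\tfrac12(w^*)^2\big)+s\int_b^1y\theta .
\end{aligned}
$$

The pair $(p^*,m^*)$ attains the last expression. Since $(p,m)$ is optimal, both inequalities are equalities, and $(p^*,m^*)$ is optimal too. In particular, $w=\max\{y,\omega\}$ on $(b,1)$.

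By (9) and Lemma 1, $\int_b^1w=R_r(b)=\int_b^1y$. Therefore $w=w^*=y$, that is, $q=y+rm$.

Because $p=y+sm$, each cell in $(b,1)$ lies within an ironing interval. Equality in Lemma 1 implies that every cutoff in $(b,1)$ is a contact point, since the contact points form a closed set. So $m$ differs from $m^*$ at most by subdividing ironing intervals at contact points.

*Step 4: the lowest interval.* Suppose $a>0$, and let $q_1$ be the quality on $(0,a)$, so that $p_0=q_1-\gamma\mu(a)$. Adding a constant $\varepsilon\ge-q_1$ to $p$ preserves admissibility. The maximizer in $B(p_0)$ is $z=\max\{\underline\theta,\mu(a)-q_1/\gamma\}$, and $B'(p_0)=\underline\theta-z$. Using equality in (9) at $a$, the derivative of (3) at $\varepsilon=0$ is

$$
\max\{\underline\theta,\ \mu(a)-q_1/\gamma\}-R(a)-aq_1 .
$$

This expression must be nonpositive, and zero if $q_1>0$. It is strictly decreasing in $q_1$, which yields the stated formula. $\square$

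### A.4. Proofs of Corollaries 2 and 3

**Proof of Corollary 2.** Let $J^0$ be the right side of (2) without $B$. We first maximize $J^0$, ignoring $q\ge0$. Finiteness of $\underline\varphi$ makes $y_{\rho,0}$ bounded.

If $\gamma\le1$, Lemma 1 and $\int m^2\le\int\theta^2$ show that $(y_{\gamma,0},\theta)$ is a maximizer. It is the only one if $\gamma<1$. If $\gamma>1$, (4) shows that (5) is a maximizer. As in Step 3 above, the equality conditions in (4) imply that any other maximizer has $q=y_{r,0}+rm$ and merely subdivides ironing intervals at contact points.

Now $B\ge-\gamma\underline\theta^2/2$, with equality when $p_0\ge-\gamma\underline\theta$. This last inequality also implies $q\ge0$, so it suffices to verify it. For $\gamma\le1$,

$$
p_0=\inf_{u}\Big[\frac{\underline\theta-R(u)}u-\gamma\mu(u)\Big]\ge\underline\varphi-\gamma\theta_0\ge-\gamma\underline\theta .
$$

For $\gamma>1$, every cutoff $v$ is a contact point, so $\int_0^vq=\underline\theta-R(v)\ge v\underline\varphi$. Either there is a first cell or cutoffs accumulate at $0$. In both cases,

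$$
q(0+)\ge\underline\varphi=\Gamma(\theta_0-\underline\theta)\ge\Gamma(m_0-\underline\theta). \tag{11}
$$

Since $\gamma\le\Gamma$, this gives $p_0\ge-\gamma\underline\theta$. $\square$

**Proof of Corollary 3.** Let $\bar y=z-r\theta_0$. The hypothesis says that $R_r(u)\le(1-u)\bar y$ on $(0,1)$. Since $-B(p_0)\le\gamma z^2/2+p_0(z-\underline\theta)$, equation (3) gives

$$
J\le\tfrac12\gamma z^2+\bar y\int p-\tfrac12\int(p-sm)^2\le\tfrac12\gamma z^2+\tfrac12\bar y^2+s\bar y\theta_0 .
$$

Equality holds for $m=\theta_0$ and $q=z$, because $z=\max\{\underline\theta,\theta_0-z/\gamma\}$ is then the maximizer in $B$.

In a covered market, $\underline\theta\ge\underline\varphi\ge\gamma(\theta_0-\underline\theta)$, so $z=\underline\theta$. Every optimal outcome then maximizes $J^0$, so it has $q=y_{r,0}+rm$ and, by (11), $q>0$. A single product requires $y_{r,0}$ to be constant, which is the stated condition. $\square$

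### A.5. Proof of Theorem 3

In terms of $q$,

$$
J=\Phi(q)-\tfrac12\int q^2-\gamma\Big[\Phi(m)-\tfrac12\int m^2\Big]-B(p_0). \tag{12}
$$

**(i)** Let $\gamma<\gamma'\le1$, and take an optimal $(m,q)$ at $\gamma'$ of the form in Theorem 2(i). It remains admissible at $\gamma$. At both cost levels, $B$ equals the cost level times $m_0^2/2-m_0\underline\theta$. So the coefficient on the cost level in (12) is $-L$, where

$$
L=\int_{(0,1)}(1-u)\Big[\theta(u)-\frac{m(u+)+m(u-)}2\Big]\,dm(u).
$$

The measure $dm$ is carried by $[a,1)$, where $\theta(u)=m(u+)$. Thus $L\ge0$, and profit is weakly higher at $\gamma$.

**(ii)** Let $r<r'$, and let $(e,e')$ be an ironing interval for $r$. On $[e,e']$, $R_r$ lies below its chord. The difference $R_{r'}-R_r=-(r'-r)\int_u^1\theta$ is convex, so $R_{r'}$ also lies below its chord. Its concave majorant is therefore affine on $[e,e']$, and $(e,e')$ lies within an ironing interval for $r'$. Distinct elements of the partition receive distinct qualities, so the number of products weakly falls.

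**(iii)** Fix $\gamma_0\in(1,\Gamma)$, with associated $r_0>\gamma_0$ and outcome $(m,q)$. Since $q-r_0m$ is nondecreasing, this outcome is admissible for all $\gamma\le\min\{r_0,\Gamma\}$. By (11), $B=-\gamma\underline\theta^2/2$ throughout this range. So (12) is an affine function of $\gamma$ that lies below $\Pi$ near $\gamma_0$ and touches it there.

On $[1,\Gamma]$,

$$
\Pi=\tfrac12\int y_{r,0}^2+s\int y_{r,0}\,\theta+\tfrac12\gamma\underline\theta^2 ,
$$

where $s=0$ and $r=1$ at $\gamma=1$. This is continuous in $\gamma$, because the concave majorants vary continuously in the uniform norm and have uniformly bounded slopes. A continuous function with a local supporting line at every interior point is convex. Quasiconvexity follows from (i).

**(iv)** We have $y_{r,0}(1-)=\sup_{u<1}[\theta(u)-rM(u)]$, and the bracket tends to $(1-r)\bar\theta$ as $u\to1$. At each cutoff $v$, $\int_v^1q=R(v)\le(1-v)\bar\theta$. So $q(1-)\le\bar\theta$.

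If $r>r_{\rm top}$, then $y_{r,0}(1-)>(1-r)\bar\theta$. Since $q=y_{r,0}+rm$, this forces $m(1-)<\bar\theta$. There is thus a last cell $(v,1)$ on which $\theta$ is not constant. Its quality is $\theta(v)$, which is below the efficient quality $M(v)$.

If $r<r_{\rm top}$, then $y_{r,0}(1-)=(1-r)\bar\theta$. A last cell $(v,1)$ would satisfy $\theta(v)-rM(v)=(1-r)\bar\theta$, which requires $\theta(v)=\bar\theta$. Whether or not there is a last cell, $m(1-)=q(1-)=\bar\theta$. $\square$

### A.6. Proofs from Section 6

**Proof of Theorem 4.** Parts (i) and (ii) follow from Lemma 3. For (iii), Lemma 3(b) shows that it suffices to rule out infinitely many cutoffs. Suppose a strictly monotone sequence of cutoffs $v_n$ converges to $v$, and let $E_n$ be the open interval between $v_n$ and $v$. Then $p$ is not constant on $E_n$. Moreover, $(\theta,m,q)$ converges uniformly on $E_n$ to some $(x,x,\hat q)$ with $(x,\hat q)\in D$. Evaluate all derivatives at this limit.

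Let $\sigma_p^2$, $\sigma_m^2$, and $C$ be the variances and the covariance of $p$ and $m$ on $E_n$, so that $0\le C\le\sigma_p\sigma_m$. Since $m$ averages $\theta$ over the cells of $p$, we have $\operatorname{Cov}(\theta,p)=C$. Since $\theta$ and $p$ are both monotone, $\operatorname{Cov}(\varphi(\theta),p)=(\varphi'+o(1))C$.

Merge $E_n$ as in Lemma 2, which does not raise $B$. Expand $h$ to second order around the means, extending $\kappa$ as a $C^2$ function below zero if needed. The gain per unit of probability is at least

$$
\tfrac12\kappa''\sigma_p^2-(\varphi'-\kappa''c'')\,C+\tfrac12k\sigma_m^2+o(\sigma_p^2+\sigma_m^2).
$$

Let $\lambda=(\varphi'-\kappa''c'')_+$. The hypothesis gives $\lambda^2<\kappa''k$, so the form $\frac12\kappa''\sigma_p^2-\lambda\sigma_p\sigma_m+\frac12k\sigma_m^2$ is positive definite. The gain is therefore strictly positive for large $n$, a contradiction. $\square$

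**Proof of Proposition 1.** Let $Q_0=(\kappa')^{-1}\circ\varphi$, and let $\Pi_0$ be the Mussa–Rosen profit. Then $Q_0'\ge\ell$ for some $\ell>0$.

Take any admissible pair. On each cell, couple $m$ and $\theta$ as a martingale (Strassen, 1965). This leaves the joint law of $(\theta,p)$ unchanged and gives $\mathbb E[\theta\mid m,p]=m$. Put $\nu=\mathbb E(\theta-m)^2$. Since $B\ge-\gamma c(\underline\theta)$,

$$
J\le\mathbb E[\varphi(\theta)q-\kappa(q)]+\gamma\Big\{c(\underline\theta)-\mathbb E\big[c(m)+c'(m)(\varphi(\theta)-m)\big]\Big\}.
$$

The first term is at most $\Pi_0-\frac12(\inf\kappa'')\,\mathbb E(q-Q_0(\theta))^2$. Because $q$ is a function of $(m,p)$, we have $\mathbb E(q-Q_0(\theta))^2\ge\ell^2\nu$.

For the second term, let $\eta(x)=\varphi(x)-x$. Integration by parts gives $c(\underline\theta)=\mathbb E[c(\theta)+c'(\theta)\eta(\theta)]$. By the martingale property, the expression in braces equals

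$$
\begin{aligned}
&\mathbb E\big[c(\theta)-c(m)-c'(m)(\theta-m)\big]+\mathbb E\big[(c'(\theta)-c'(m))(\eta(\theta)-\eta(m))\big]\\
&\qquad+\mathbb E\big[\eta(m)\big(c'(\theta)-c'(m)-c''(m)(\theta-m)\big)\big].
\end{aligned}
$$

This is at most $A\nu$ for a constant $A$ that depends only on $c$ and $\varphi$. For small $\gamma$, therefore, $J\le\Pi_0$, with equality only if $m=\theta$ and $q=Q_0(\theta)$.

For small $\gamma$ that outcome is admissible, since $Q_0-\gamma c'$ is increasing. It has $p_0\ge-\gamma c'(\underline\theta)$, so it attains $\Pi_0$. The allocation and profit are the same as under free information, so the buyer's payoff falls by exactly the cost of learning. $\square$

**Proof of Proposition 2.** Let $p^0=q^0-c'(\theta_0)$. The existence proof shows that an optimal $p$ satisfies $p\le K=p^0+O(\sigma)$.

For a lower bound, note that $\underline\varphi=\theta_0+O(\sigma)$. Define $K^-=p^0+O(\sigma)$ by $\kappa'(K^-+c'(\bar\theta))=\underline\varphi$, and put $g=(K^--p)_+$. Replacing $p$ by $p+g$ preserves admissibility and does not raise $B$. It raises $\Phi$ by at least $\underline\varphi\int g$, and raises production costs by strictly less unless $g=0$. Hence $p\ge K^-$.

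Write $m=\theta_0+\sigma\tilde m$ and $p=p^0+\sigma\tilde p/\alpha$. Optimal pairs $(\tilde p,\tilde m)$ are bounded uniformly in $\sigma$. On bounded sets and for small $\sigma$, the constraint $q\ge0$ is slack and $B$ is constant, because $q^0>0$. The remaining constraints are those for the distribution of $X$.

At $(p^0,\theta_0)$, the function $h$ has partial derivatives $h_p=-\theta_0$ and $h_m=0$. A second-order expansion gives, uniformly on bounded sets,

$$
J=\text{constant}+\frac{\sigma^2}{\alpha}\big[J^0(\tilde p,\tilde m)+o(1)\big],
$$

where $J^0$ is the functional from the proof of Corollary 2, computed for $X$. That proof's maximization of $J^0$ did not use nonnegativity of types. Under the hypotheses, its unique maximizer is $(q^*-\gamma m^*,m^*)$.

As in the existence proof, every sequence of optimal pairs with $\sigma\downarrow0$ has a subsequence that converges almost everywhere, and $J^0$ is upper semicontinuous along it. The limit must be the unique maximizer. Bounded convergence and $\alpha(q-q^0)/\sigma=\tilde p+\gamma\tilde m+o(1)$ complete the proof. $\square$
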